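# Majorization in Models for Opinion Dynamics with a Shared Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in generalized-bias opinion models reach consensus on strongly connected networks, but this fact does not say where their opinions go. This paper determines which distributions of opinion can evolve from a given one, on some network, when all agents weigh each other through the same assessment function. The function is assumed to be positive, Lipschitz, and equal to 1 on equal opinions. The answer holds up to arbitrarily small error, for networks of unrestricted size, in the limit of small update steps. It is an analogue of the Hardy–Littlewood–Pólya theorem, with convexity replaced by a notion determined by the bias, and it yields the exact interval of attainable consensus values. For two non-empty camps that give each other weight $\lambda$, the interval has a closed form in the limit where the band of moderate opinions shrinks. In that limit, a unanimous camp with a share $p$ of the social power can pull the consensus a fraction $p^\lambda$ of the way from the boundary to its own opinion, and no further.

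## 1 Introduction

Models of social learning address two questions: whether a community comes to agree, and what it agrees on. The DeGroot model [5] answers both. On a strongly connected graph with self-influence, opinions converge to their initial average, weighted by the *social power* of the agents. The intermediate states are understood as well. By the theorem of Hardy, Littlewood, and Pólya [6], averaging can turn one distribution of opinions into another exactly when no convex function has a larger mean under the second.

Paz, Rocha, Tobón, and Valencia [11] introduced *generalized-bias models*, where each influence is multiplied by a factor that depends on the current opinions. Their leading example is intergroup bias. All agents share an *assessment function* $a(x,y)$, the weight that someone with opinion $x$ gives to the opinion $y$. It equals $1$ inside a camp and $1/2$ between opposing camps. Their consensus theorem, like its recent extensions [10], answers the first question.

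The second question is harder, because the weighted average is no longer conserved. Even a bias that treats both camps alike can favor either one, depending on the network. This paper therefore asks: *given the assessment function and the initial distribution of opinions, which later distributions, and which consensus values, can a network produce?*

A complete answer is given for positive Lipschitz assessment functions with $a(x,x)=1$, up to arbitrarily small error and in the limit of small update steps. Each such function determines a cone of *$a$-convex* functions. One distribution can evolve into another exactly when no $a$-convex function increases in mean (Theorem 2). The main task is to build, from these inequalities alone, a single fixed graph that performs the transformation. The attainable consensus values are characterized as a consequence (Theorem 3).

The characterization is then solved for two camps separated by a shrinking band of moderates (Theorem 4). With out-group weight $1/2$, it gives a square-root law. If 4% of the social power holds opinion $1$ and the rest holds opinion $0$, the DeGroot consensus is $0.04$. The biased consensus can approach any value between about $0.01$ and $0.6$. The particular function in [11] has $a(x,x)<1$ among moderates. For that function only outer bounds are proved (Proposition 1), while the exact results cover a variant that differs from it only on pairs of moderates.

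## 2 Preliminaries

The set $\mathcal P$ of probability measures on $[0,1]$ carries the weak topology, which is compact and metrizable. The expression $\langle\nu,F\rangle$ denotes $\int F\,d\nu$, and $\delta_z$ is the point mass at $z$. The Lipschitz constant of $F$ is $\operatorname{Lip}F$, and $u_+=\max(u,0)$.

An influence graph is identified with its row-stochastic matrix $\mathbf P$, where $P_{ij}$ is the normalized influence of $j$ on $i$. The graph is strongly connected iff $\mathbf P$ is irreducible. In that case there is a unique probability vector $\pi$ with $\pi\mathbf P=\pi$, and $\pi_i$ is the *social power* of agent $i$. The *step* of the graph is $\max_i(1-P_{ii})$, the largest total weight that an agent gives to others in one round.

The *profile* of an opinion state $\mathbf x\in[0,1]^N$ is the measure $\sum_i\pi_i\delta_{x_i}$. If $\mathbf P$ is doubly stochastic, this is the ordinary histogram of opinions.

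## 3 Shared-bias Opinion Models

This section fixes the models and the notion of reachability, and introduces the functions that govern it.

**Definition 1.** An *assessment function* is a continuous map $a:[0,1]^2\to(0,1]$. It is *regular* iff it is Lipschitz and $a(x,x)=1$ for all $x$. An *$a$-model* consists of a strongly connected graph $\mathbf P$ of step less than $1$, an initial state $\mathbf x^0$, and the update
$$
x_i^{t+1}=x_i^t+\sum_jP_{ij}\,g(x_i^t,x_j^t),\qquad g(x,y)=a(x,y)(y-x).\tag{1}
$$
The profile of $\mathbf x^t$ is denoted $\nu^t$.

These are the generalized-bias models of [11] with $\alpha_{i,j}(\mathbf x)=a(x_i,x_j)$ for $j\ne i$. The factor $\alpha_{i,i}$ has no effect and can be set to $1/2$. Every $a$-model converges to consensus, since each round applies a stochastic matrix that dominates $(\min a)\mathbf P$ entrywise and $\mathbf P$ is primitive.

**Definition 2.** Let $\nu,\nu'\in\mathcal P$. Consider sequences of $a$-models, with any numbers of agents, whose steps tend to $0$ and whose initial profiles tend to $\nu$.

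1. The profile $\nu'$ is *reachable* from $\nu$ iff, for some such sequence and some times $t_n$, the profile of the $n$-th model at time $t_n$ tends to $\nu'$.
2. A value $c$ is *attainable* from $\nu$ iff, for some such sequence, the consensus values tend to $c$. The set of attainable values is $\mathcal C_a(\nu)$.

### 3.1 DeGroot Update

For $a\equiv1$, Equation (1) is the DeGroot update $\mathbf x^{t+1}=\mathbf P\mathbf x^t$. The only attainable value is the mean of $\nu$, and the effect of averaging is described by majorization.

**Theorem 1 ([6]).** *Let $\mathbf x,\mathbf y\in\mathbb R^N$. There is a doubly stochastic $\mathbf P$ with $\mathbf y=\mathbf P\mathbf x$ iff $\sum_iF(y_i)\le\sum_iF(x_i)$ for every convex $F$.*

### 3.2 Updates with an Assessment Function

A convex function is supported at $x$ by a multiple of the disagreement $y-x$. The next definition uses instead the disagreement as the agent perceives it.

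**Definition 3.** Let $a$ be regular. A Lipschitz function $F:[0,1]\to\mathbb R$ is *$a$-convex* iff for every $x$ there is a number $k$ such that
$$
F(y)-F(x)\ \ge\ k\,g(x,y)\qquad\text{for all }y\in[0,1].\tag{2}
$$

Letting $y\to x$ from both sides shows that $k=F'(x)$ at every interior point where $F$ is differentiable.

**Lemma 1.** *If $a$ is regular, every $a$-convex function is convex. At an interior point, any $k$ satisfying (2) is a subgradient.*

*Proof.* Let $x_0$ minimize $F$. Taking $y=x_0$ in (2) gives $F'\ge0$ almost everywhere on $[x_0,1]$. Since $a\le1$, it follows that $F(x)-F(y)\le F'(x)(x-y)$ for $y\ge x_0$ and almost every $x>y$. Hence the slope of the chord from $y$ to $x$ is nondecreasing in $x$, so $F$ is convex and nondecreasing on $[x_0,1]$. Symmetrically, it is convex and nonincreasing on $[0,x_0]$, and thus convex on $[0,1]$. For the last assertion, let $y\to x$ in (2) from each side. ∎

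## 4 Reachability and Consensus Values

This section presents the main result. Throughout it, $a$ is regular, $m=\min a$, and $L\ge1$ is a Lipschitz constant of $a$ in each variable. The first lemma says that $a$-convex functions almost decrease in mean. The error depends neither on the number of agents nor on the elapsed time.

**Lemma 2.** *There are $\theta,K>0$ and $0<\tau_0\le1/(2L)$, depending only on $a$, such that the functions $e^{\pm\theta x}$ are $a$-convex and the following holds. Let $\mathbf x^t$ follow (1) for a stochastic matrix $\mathbf P$ with step at most $\tau\le\tau_0$ and stationary vector $\pi$. Then, for all $i$, all $t$, and every $a$-convex $F$,*
$$
e^{\pm\theta x_i^{t+1}}\le\sum_jP_{ij}\,e^{\pm\theta x_j^t},\tag{3}
$$
$$
\langle\nu^t,F\rangle\le\langle\nu^0,F\rangle+K\tau\operatorname{Lip}F.\tag{4}
$$
*This remains true if $\mathbf P$ changes with time, as long as $\pi$ stays stationary and the steps are at most $\tau$.*

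The converse rests on configurations in which each agent is held in balance by two others.

**Definition 4.** A *balanced tree* $T$ is a finite rooted tree whose nodes $v$ have labels $z_v\in[0,1]$. Each internal node $v$ has two children $v',v''$, with weights $1-\beta_v$ and $\beta_v$, such that
$$
0<\beta_v\le\beta_0:=\frac m{16L},\qquad(1-\beta_v)\,g(z_v,z_{v'})+\beta_v\,g(z_v,z_{v''})=0.\tag{5}
$$
Let $p_v$ be the product of the weights on the path from the root to $v$. The *leaf law* is $\rho_T=\sum_{\ell\text{ leaf}}p_\ell\delta_{z_\ell}$, and $z_T$ is the label of the root. A single node counts as a balanced tree.

**Lemma 3.** *If $\langle\nu',F\rangle\le\langle\nu,F\rangle$ for every $a$-convex $F$, then $(\nu,\nu')$ lies in the closed convex hull $\mathcal H$ of the pairs $(\rho_T,\delta_{z_T})$.*

A balanced tree produces the opinion $z_T$ only while its leaves keep their opinions, and in a strongly connected graph the leaves must listen to someone. The remedy is to replace each leaf by a long queue of like-minded agents whose far end listens to the root. The queues hold almost all the social power. They keep feeding the tree their original opinions until they have been almost entirely overwritten with $z_T$.

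**Lemma 4.** *Let $0<\tau\le\tau_0$. Every pair in $\mathcal H$ is a limit of pairs $(\nu^0,\nu^t)$ from $a$-models whose matrices are doubly stochastic and have step at most $\tau$.*

The proofs of Lemmas 2–4 are in Appendix A.

**Theorem 2 (Majorization for Shared-Bias Models).** *Let $a$ be regular and $\nu,\nu'\in\mathcal P$. Then $\nu'$ is reachable from $\nu$ iff*
$$
\langle\nu',F\rangle\le\langle\nu,F\rangle\quad\text{for every }a\text{-convex }F.
$$
*In that case, it is reachable using only doubly stochastic matrices.*

*Proof.* Necessity follows by passing to the limit in (4). Sufficiency follows from Lemma 3 and from Lemma 4 with $\tau\to0$. ∎

Since (4) allows the matrix to vary, rewiring the network in every round reaches no further profiles in this limit, provided that social power is kept fixed.

**Theorem 3 (Consensus Values).** *Let $a$ be regular and $\nu\in\mathcal P$. Then*
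$$
\mathcal C_a(\nu)=\{c\in[0,1]:F(c)\le\langle\nu,F\rangle\text{ for every }a\text{-convex }F\}.
$$
*This set is a closed interval that contains the mean of $\nu$.*

*Proof.* Letting $t\to\infty$ and then $\tau\to0$ in (4) shows that attainable values satisfy the inequalities. Conversely, if $c$ satisfies them, Theorem 2 gives models and times with $\nu_n^0\to\nu$ and $\nu_n^{t_n}\to\delta_c$. Averaging (3) against $\pi$ shows that, for large $n$, their consensus values $c_n$ satisfy
$$
e^{\pm\theta c_n}\le\langle\nu_n^{t_n},e^{\pm\theta x}\rangle\longrightarrow e^{\pm\theta c}.
$$
Hence $c_n\to c$. The last assertion follows from Lemma 1 and Jensen's inequality. ∎

**Example 1.** The confirmation bias of [1,10] corresponds to $a(x,y)=1-b|x-y|$ with $0<b<1$. For $\nu=(1-p)\delta_0+p\delta_1$ with $0<p<1$, a value $c$ is attainable iff
$$
(1-b)\,\frac p{1-p}\ \le\ \frac c{1-c}\ \le\ \frac1{1-b}\,\frac p{1-p}.
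$$
To see this, let $F_*(x)=x/(1-bx)$. It satisfies (2) for $y>x$ because it is convex and increasing. It satisfies (2) for $y<x$ because
$$
\frac{F_*(x)-F_*(y)}{F_*'(x)(x-y)}=\frac{1-bx}{1-by}\le1-b(x-y).
$$
So attainable values obey $F_*(c)\le pF_*(1)$, which is the upper bound. Conversely, for any $a$-convex $F$, taking $y=0$ in (2) shows that $(F-F(0))/F_*$ is nondecreasing on $(0,1]$. If $F_*(c)=pF_*(1)$, this gives $F(c)\le\langle\nu,F\rangle$, so the bound is attained. The lower endpoint follows by symmetry.

## 5 Two Camps: A Case Study

Fix $0<\lambda<1$ and $0<w<1/2$. Opinions in $[0,\frac12-w]$ form the progressive camp, those in $[\frac12+w,1]$ form the conservative camp, and the rest are moderate. An assessment function is *$(\lambda,w)$-intergroup* iff it takes values in $[\lambda,1]$, equals $1$ within each camp, and equals $\lambda$ between the camps.

**Assessment functions.** Let $\chi$ be $0$ on progressives, $1$ on conservatives, and linear in between. Two intergroup functions are
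$$
1-(1-\lambda)\bigl(\chi(x)+\chi(y)-2\chi(x)\chi(y)\bigr)\qquad\text{and}\qquad1-(1-\lambda)\,|\chi(x)-\chi(y)|.
$$
They agree unless both opinions are moderate. The first, with $\lambda=1/2$ and $w=0.05$, is the function of [11]. Only the second is regular.

**The strength of a camp.** For $s>0$ and $u\in\mathbb R$, let
$$
G_{\lambda,s}(u)=\begin{cases}(u-s)_+&\text{if }u\le \dfrac s{1-\lambda},\\[2mm]\dfrac{\lambda s}{1-\lambda}\Bigl(\dfrac{(1-\lambda)u}s\Bigr)^{1/\lambda}&\text{otherwise.}\end{cases}
$$
This function is convex, nondecreasing, and at least $u-s$. The ratio $G_{\lambda,s}(u)/u^{1/\lambda}$ is nondecreasing for $u>0$. For a bounded random variable $U\ge0$, define
$$
\mathcal N_\lambda(U)=\inf_{s>0}\bigl\{s+\mathbb E\,G_{\lambda,s}(U)\bigr\}.\tag{6}
$$
It lies between $\mathbb EU$ and $\sup U$. If $U$ equals $h>0$ with probability $p>0$ and $0$ otherwise, the infimum is at $s=(1-\lambda)hp^\lambda$, and
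$$
\mathcal N_\lambda(U)=h\,p^{\lambda}.\tag{7}
$$

Formula (6) is the Amemiya norm for $G_{\lambda,1}$, whose convex conjugate on $y\ge0$ is $\max(y,y^{1/(1-\lambda)})$. The equality of the Amemiya and Orlicz norms [8] gives a second formula, which is not needed in the proofs:
$$
\mathcal N_\lambda(U)=\sup\bigl\{\mathbb E[UY]:Y\ge0,\ \mathbb E\max(Y,Y^{1/(1-\lambda)})\le1\bigr\}.
$$

The first result needs neither regularity nor small steps.

**Proposition 1.** *Let $a$ be $(\lambda,w)$-intergroup and $0<\tau<1$. Put $\lambda_\tau=\log(1-\lambda\tau)/\log(1-\tau)$. If an $a$-model has step at most $\tau$ and $X$ has law $\nu^0$, then its consensus value $c$ satisfies*
$$
\tfrac12-w-\mathcal N_{\lambda_\tau}\bigl((\tfrac12-w-X)_+\bigr)\ \le\ c\ \le\ \tfrac12+w+\mathcal N_{\lambda_\tau}\bigl((X-\tfrac12-w)_+\bigr).
$$

*Proof.* By symmetry, it suffices to prove the upper bound. Move the origin to $\frac12+w$ and let $G=G_{\lambda_\tau,s}$. The inequality
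$$
G(x+\tau g(x,y))\le(1-\tau)G(x)+\tau G(y)
$$
holds in each of three cases.

- If $y\ge x$ or $x>y\ge0$, then $g(x,y)\le y-x$, and $G$ is nondecreasing and convex.
- If $y<x\le0$, the left side is $0$.
- If $y<0<x$, the left side is at most $G((1-\lambda\tau)x)\le(1-\lambda\tau)^{1/\lambda_\tau}G(x)=(1-\tau)G(x)$.

Write $\mathbf P=(1-\tau)\mathbf I+\tau\mathbf J$ with $\mathbf J$ stochastic. Then $x_i^{t+1}=\sum_jJ_{ij}\bigl(x_i^t+\tau g(x_i^t,x_j^t)\bigr)$, and convexity gives $G(x_i^{t+1})\le\sum_jP_{ij}G(x_j^t)$. So $\langle\nu^t,G\rangle$ is nonincreasing, and $c-s\le G(c)\le\mathbb E\,G(X)$ for every $s>0$. ∎

Note that $\lambda_\tau\to\lambda$ as $\tau\to0$. For regular functions and a narrow moderate band, the resulting bounds are sharp.

**Theorem 4 (Two Camps).** *Fix $0<\lambda<1$ and, for each $w$, a regular $(\lambda,w)$-intergroup function $a_w$. Let $X$ have a law $\nu$ that gives positive mass to both $[0,\frac12)$ and $(\frac12,1]$. As $w\to0$, the endpoints of $\mathcal C_{a_w}(\nu)$ converge to*
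$$
\tfrac12-\mathcal N_\lambda\bigl((\tfrac12-X)_+\bigr)\qquad\text{and}\qquad\tfrac12+\mathcal N_\lambda\bigl((X-\tfrac12)_+\bigr).
$$

The proof is in Appendix A. Each limiting endpoint depends on one camp only, so the best outcome for a camp does not depend on how extreme its opponents are. Moreover, the limiting interval contains $1/2$ in its interior. Thus a camp with any positive share of the power wins on some network, once the moderate band is narrow enough.

**Example 2.** Let $\lambda=1/2$ and $\nu=0.96\,\delta_0+0.04\,\delta_1$, and use the second function above, which is symmetric. On a reversible graph, $\pi_iP_{ij}g(x_i,x_j)$ is antisymmetric in $i$ and $j$. The mean is then conserved and the consensus is $0.04$. Over all graphs, Theorem 4 and (7) give the limiting interval
$$
\bigl[\tfrac12-\tfrac12\sqrt{0.96},\ \tfrac12+\tfrac12\sqrt{0.04}\bigr]\approx[0.0101,\ 0.6].
$$
By Lemma 4, all of it is approached on graphs where every agent has the same social power.

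## 6 Concluding Remarks

For a regular shared assessment function and small steps, this paper characterized the profiles and consensus values that networks can approximately produce. The characterization was solved for a confirmation bias with binary initial opinions, and for two camps with a vanishing moderate band.

The closest earlier work is the line of consensus theorems for biased agents [1,10,11]. It gives conditions for convergence, and [10] shows by example that bias and scheduling change the limit. Soklakov [12] computes the consensus exactly for nonlinear updates that become DeGroot updates after a change of variables. Cerreia-Vioglio, Corrao, and Lanzani [3] study efficient and biased aggregation for monotone, translation-invariant updates. Intergroup updates with a narrow moderate band have neither property. No earlier description of the reachable profiles, or of the exact range of the consensus over all networks, appears to be available for these models.

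Several ingredients have classical sources. Equation (5) is the defining equation of Daróczy's deviation means [4], and support conditions like (2) characterize inequalities between such means [9]. Lemma 3 adapts the separation and envelope argument associated with Strassen's theorem [13]. The exponentials in Lemma 2 play the role of the Cole–Hopf substitution. A power law resembling (7) occurs for controlled random walks [2,7]. There the graph is given and a controller chooses the bias, whereas here the bias is given and only a fixed graph is chosen.

Three problems remain open. The first is to remove the condition $a(x,x)=1$: without it, different opinions travel along a queue at different speeds, and the proof of Lemma 4 fails. The second is to find the exact answer at a fixed step $\tau$, where Lemmas 2 and 4 leave a gap of order $\tau$. The third is to determine how many agents are needed to approach the extreme consensus values.

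## A Proofs

Two consequences of regularity are used repeatedly: $0\le1-a(x,y)\le L|x-y|$, and $g$ is $2L$-Lipschitz in each variable.

### A.1 Lemma 2

Set
$$
\theta=\frac{12L}m,\qquad\gamma=\frac{m\theta e^{-\theta}}4,\qquad\tau_0=\min\Bigl(\frac1{2L},\frac{2\gamma}{\theta^2e^\theta}\Bigr).
$$
Let $E(x)$ be either $e^{\theta x}$ or $e^{-\theta x}$.

**Claim 1:** $E(y)-E(x)-E'(x)g(x,y)\ge2\gamma(y-x)^2$. In particular, $E$ is $a$-convex.

**Proof:** Put $v=\pm\theta(y-x)$ and $a=a(x,y)$. The left side equals $E(x)(e^v-1-av)$, so it suffices to show that $e^v-1-av\ge mv^2/(2\theta)$.

For $v\ge0$, the expression is at least $v^2/2$. For $v=-r$ with $0<r\le\theta$, the inequality $e^{-r}\ge(2-r)/(2+r)$ gives
$$
e^{-r}-1+ar\ge r\Bigl(\frac r{2+r}-(1-a)\Bigr),\qquad\text{where }1-a\le\min\Bigl(1-m,\frac{mr}{12}\Bigr).
$$
If $r\le4/m$, then $r/(2+r)\ge mr/6$, and the bound is at least $mr^2/12$. If $r>4/m$, then $r/(2+r)\ge1-m/2$, and the bound is at least $mr/2$. Both are at least $mr^2/(2\theta)$. ∎

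Consider one round and one agent $i$. Write $x=x_i^t$, $x_j=x_j^t$, and $\Delta=x_i^{t+1}-x$. Put
$$
\sigma=\sum_{j\ne i}P_{ij},\qquad M=\sum_jP_{ij}|x_j-x|,\qquad D_i^t=\sum_jP_{ij}(x_j-x)^2.
$$
By Cauchy–Schwarz, $\Delta^2\le M^2\le\tau D_i^t$. Taylor's formula and Claim 1 give
$$
E(x+\Delta)\le E(x)+E'(x)\Delta+\tfrac12\theta^2e^\theta\tau D_i^t\le\sum_jP_{ij}E(x_j)-\gamma D_i^t.
$$
This proves (3). Averaging against $\pi$ and summing over time gives
$$
\sum_{t\ge0}\sum_i\pi_iD_i^t\le e^\theta/\gamma.\tag{8}
$$

**Claim 2:** If $F$ is $a$-convex, then $F(x+\Delta)\le\sum_jP_{ij}F(x_j)+B$, where $B=4L\tau D_i^t\operatorname{Lip}F$.

**Proof:** If $\Delta=0$, average (2) over $y=x_j$ with weights $P_{ij}$. Otherwise $\sigma>0$. Put $\bar F=\sigma^{-1}\sum_{j\ne i}P_{ij}F(x_j)$, and $\xi_r=x+r\Delta$ for $0\le r\le1$.

Write $g(\xi,y)=y-\xi+R(\xi,y)$. Then $|\partial_\xi R|\le2L|y-\xi|$ almost everywhere, so
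$$
\sum_{j\ne i}P_{ij}\,g(\xi_r,x_j)=(1-\sigma r)\Delta+\varepsilon_r,\qquad|\varepsilon_r|\le2L|\Delta|(M+\sigma|\Delta|)\le4L\tau D_i^t.
$$
Apply (2) at $\xi_r$ with $y=x_j$, and sum over $j\ne i$ with weights $P_{ij}$. For almost every $r$, this gives
$$
F'(\xi_r)(1-\sigma r)\Delta\le\sigma\bigl(\bar F-F(\xi_r)\bigr)+B.
$$
Equivalently,
$$
\frac d{dr}\,\frac{F(\xi_r)-\bar F}{1-\sigma r}\le\frac B{(1-\sigma r)^2}.
$$
Integrating over $[0,1]$ and multiplying by $1-\sigma$ yields $F(x+\Delta)\le(1-\sigma)F(x)+\sigma\bar F+B$. ∎

Average Claim 2 against $\pi$, sum over time, and apply (8). This proves (4) with $K=4Le^\theta/\gamma$. Each round was treated separately, using only the bound on the step and the identity $\pi\mathbf P=\pi$, so the matrix may change with time. ∎

### A.2 Lemma 3

For a Lipschitz function $f$, define its envelope
$$
\check f(z)=\inf\{\langle\rho_T,f\rangle:T\text{ balanced},\ z_T=z\}.
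$$
One-node trees give $\check f\le f$, and clearly $|\check f|\le\|f\|_\infty$. If $F$ is $a$-convex, then (2) and (5) give $F(z_v)\le(1-\beta_v)F(z_{v'})+\beta_vF(z_{v''})$ at each internal node. Hence $F(z_T)\le\langle\rho_T,F\rangle$. In particular, every $a$-convex $F\le f$ satisfies $F\le\check f$.

**Claim 1:** The envelope is locally Lipschitz on $(0,1)$. At each $z\in(0,1)$ where it is differentiable,
$$
\check f'(z)\,g(z,y)\le\check f(y)-\check f(z)\qquad\text{for all }y\in[0,1].\tag{9}
$$

**Proof:** Let $z$ lie strictly between $x$ and $y$, and put
$$
\beta=\frac{|g(z,x)|}{|g(z,x)|+|g(z,y)|}.
$$
If $\beta\le\beta_0$, balanced trees with root labels $x$ and $y$ can be joined under a new root labelled $z$. Therefore
$$
\check f(z)-\check f(x)\le\beta\bigl(\check f(y)-\check f(x)\bigr).\tag{10}
$$
For distinct $x,z\in[\eta,1-\eta]$, choose $y\in\{0,1\}$ on the side of $z$ opposite to $x$. Then $\beta\le|x-z|/(m\eta)$. So whenever $|x-z|\le\beta_0m\eta$,
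$$
\check f(z)-\check f(x)\le\frac{2\|f\|_\infty}{m\eta}\,|x-z|.
$$
Exchanging $x$ and $z$ proves the local Lipschitz property.

Now fix $y\ne z$ and let $x\to z$ from the side opposite to $y$. Since $a(z,z)=1$, the ratio $(z-x)/\beta$ tends to $g(z,y)$. Dividing (10) by $\beta$ and passing to the limit gives (9). ∎

**Claim 2:** The envelope is $a$-convex.

**Proof:** By Lemma 2, the functions
$$
f(1)-\frac{\operatorname{Lip}f}\theta\bigl(e^\theta-e^{\theta z}\bigr)\qquad\text{and}\qquad f(0)-\frac{\operatorname{Lip}f}\theta\bigl(e^\theta-e^{\theta(1-z)}\bigr)
$$
are $a$-convex. They lie below $f$, and hence below $\check f$. With $C=e^\theta\operatorname{Lip}f$, it follows that
$$
\check f(z)\ge f(1)-C(1-z)\qquad\text{and}\qquad\check f(z)\ge f(0)-Cz.
$$
Together with $\check f\le f$, this shows that $\check f$ is continuous at $0$ and $1$. Taking $y=1$ and $y=0$ in (9) gives $|\check f'|\le C/m$. So $\check f$ is Lipschitz on $[0,1]$.

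Every point of $[0,1]$ is a limit of points of differentiability along which $\check f'$ converges. Passing to the limit in (9) gives (2) at that point. ∎

Suppose now that $(\nu,\nu')\notin\mathcal H$. By the Hahn–Banach theorem, there are continuous functions $f,h$ such that
$$
\langle\nu,f\rangle<\langle\nu',h\rangle,\qquad\langle\rho_T,f\rangle\ge h(z_T)\ \text{ for every balanced }T,
$$
where the separating constant has been absorbed into $h$. Replacing $f$ by a slightly larger Lipschitz function preserves both properties. Then $h\le\check f\le f$, so
$$
\langle\nu,\check f\rangle\le\langle\nu,f\rangle<\langle\nu',h\rangle\le\langle\nu',\check f\rangle.
$$
By Claim 2, this contradicts the hypothesis of the lemma. ∎

### A.3 Lemma 4

Decreasing $\tau$ if necessary, assume that it is rational. Put $\kappa=m/(8L)$.

**Claim 1:** Let $0<\beta\le\beta_0$ and $x,y\in[0,1]$. If $z^*\in[0,1]$ is a zero of $h(z)=(1-\beta)g(z,x)+\beta g(z,y)$, then
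$$
|z+\tau h(z)-z^*|\le(1-\tau\kappa)|z-z^*|\qquad\text{for all }z\in[0,1].
$$

**Proof:** Let $r=1/(4L)$. Where $|z-x|\le r$, one has $\partial_zg(z,x)\le Lr-(1-Lr)=-1/2$ almost everywhere, and thus
$$
h'\le-(1-\beta)/2+2L\beta\le-1/4.
$$
Where $|z-x|\ge r$, the function $h$ has the sign of $x-z$, and $|h|\ge(1-\beta)mr-\beta\ge\kappa$.

Hence $|z^*-x|<r$, and everywhere $h(z)$ has the sign of $z^*-z$, with
$$
\kappa|z-z^*|\le|h(z)|\le2L|z-z^*|.
$$
The claim follows because $2L\tau\le1$. ∎

**The network of a tree.** Fix a balanced tree $T$ of depth $d$ and a large integer $n$. There is one agent for each internal node, and a queue of agents $(\ell,1),\dots,(\ell,n)$ for each leaf $\ell$. The leaf itself is identified with $(\ell,n)$, and $(\ell,0)$ is another name for the root.

Define a stochastic matrix $\mathbf J$ as follows. An internal node $v$ gives weights $1-\beta_v$ and $\beta_v$ to its children. The agent $(\ell,k)$ gives weight $1$ to $(\ell,k-1)$. Let $\mathbf P=(1-\tau)\mathbf I+\tau\mathbf J$. Initially, each internal node $v$ holds $z_v$, and the whole queue of $\ell$ holds $z_\ell$.

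Give mass $p_v$ to each internal node $v$ and mass $p_\ell$ to each agent in the queue of $\ell$. This measure is invariant for $\mathbf J$, because $\sum_\ell p_\ell=1$. The queues have total mass $n$, and the internal nodes have total mass at most $d$. Thus $\nu^0\to\rho_T$ as $n\to\infty$.

**Claim 2:** With $t_n=\lfloor(n-n^{2/3})/\tau\rfloor$, one has $\nu^{t_n}\to\delta_{z_T}$.

**Proof:** Let $S_t$ be binomial with parameters $t$ and $\tau$. For $\zeta\in[0,1]$, $t\le t_n$, and $0\le k\le n$,
$$
e^{\theta|x^t_{(\ell,k)}-\zeta|}\le\Pr(S_t<k)\,e^{\theta|z_\ell-\zeta|}+\Pr(S_t\ge k)\max_{t'\le t_n}e^{\theta|x^{t'}_{\rm root}-\zeta|}.\tag{11}
$$
This is clear for $t=0$ and for $k=0$. It follows in general by induction on $t$, using (3) with each sign and the identity
$$
\Pr(S_{t+1}\ge k)=(1-\tau)\Pr(S_t\ge k)+\tau\Pr(S_t\ge k-1).
$$
By Chebyshev's inequality, $\Pr(n-2n^{2/3}\le S_{t_n}<n)\to1$.

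For a node $v$ of the tree, let $\varepsilon_v=\max_{t\le t_n}|x_v^t-z_v|$. Taking $\zeta=z_\ell$ and $k=n$ in (11) shows that $\varepsilon_\ell\to0$ for every leaf. For an internal node $v$ and $t\le t_n$, Claim 1 gives
$$
|x_v^{t+1}-z_v|\le(1-\tau\kappa)|x_v^t-z_v|+2L\tau\max(\varepsilon_{v'},\varepsilon_{v''}).
$$
Since $x_v^0=z_v$, it follows that $\varepsilon_v\le(2L/\kappa)\max(\varepsilon_{v'},\varepsilon_{v''})$. The tree is fixed, so $\varepsilon_{\rm root}\to0$.

Finally, take $\zeta=z_T$ and $t=t_n$ in (11). This shows that $x^{t_n}_{(\ell,k)}\to z_T$ uniformly over $k\le n-2n^{2/3}$. These agents hold a fraction $1-o(1)$ of the social power. ∎

**Several trees.** It suffices to approximate finite convex combinations $\sum_r\omega_r(\rho_{T_r},\delta_{z_{T_r}})$ with all $\omega_r>0$. Place the networks of the trees side by side, with the same $n$, and let $\pi$ combine their stationary probability vectors with weights $\omega_r$. Since $t_n$ does not depend on the tree, the pair $(\nu^0,\nu^{t_n})$ tends to the given combination.

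Fix a large $n$ and replace the block-diagonal matrix $\mathbf J$ by $(1-\varepsilon)\mathbf J+\varepsilon\mathbf 1\pi$. This matrix is positive and has stationary vector $\pi$. The state at the fixed time $t_n$ depends continuously on the matrix. So the pair of profiles changes arbitrarily little when $\varepsilon$ is small.

**Equal social power.** The stationary vector of a positive stochastic matrix is continuous in its entries. After another small perturbation, $\mathbf J$ may therefore be taken rational, so that $\pi_i$ is proportional to a positive integer $n_i$.

Replace agent $i$ by $n_i$ copies with the same initial opinion. Each copy of $i$ keeps weight $1-\tau$ on itself and, for each $j$, spreads a further weight $\tau J_{ij}$ evenly over the copies of $j$. The column of a copy of $j$ sums to
$$
1-\tau+\tau\sum_i\frac{n_iJ_{ij}}{n_j}=1.
$$
The new matrix is positive, doubly stochastic, and of step at most $\tau$. Every copy follows the trajectory of its original, so the profiles are unchanged. ∎

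### A.4 Theorem 4

Move the origin to $1/2$, so that opinions lie in $[-\frac12,\frac12]$. Put $q=1/\lambda$, $G_s=G_{\lambda,s}$, and $c^*=\mathcal N_\lambda(X_+)\in(0,\frac12]$. By symmetry, it suffices to treat the upper endpoint.

For fixed $s$, the functions $G_{\lambda_\tau,s}$ converge to $G_s$ uniformly on bounded sets as $\tau\to0$. By Proposition 1, every attainable value is therefore at most $w+s+\mathbb E\,G_s(X)$. So the upper endpoint is at most $w+c^*$.

For the converse, fix $0<c<c^*$. It will be shown that $c$ is attainable for all small $w$. Choose $0<\eta<c$ such that $\Pr(X\ge\eta)\ge\eta$ and $\Pr(X\le-\eta)\ge\eta$, and let $w<\eta/2$.

If $c$ is not attainable, Theorem 3 gives an $a_w$-convex $F$ with $\mathbb EF(X)<F(c)$. Normalize it so that $\min F=0$ and $F(c)=1$, and put $H=F-F(-w)$. For $u>w$ one has $a_w(u,-w)=\lambda$. So (2) gives $H(u)\le\lambda(u+w)H'(u)$ almost everywhere, and hence
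$$
\frac{H(u)}{(u+w)^q}\ \text{ is nondecreasing on }[w,\tfrac12].\tag{12}
$$

**Claim 1:** $H\ge-\varepsilon_w$ everywhere, where $\varepsilon_w=\max\bigl((2w)^{q-1}\eta^{-q-1},\,4w\eta^{-2}\bigr)$.

**Proof:** Since $F\ge0$ and $\mathbb EF(X)<1$, there is a point in each of $[-\frac12,-\eta]$ and $[\eta,\frac12]$ where $F\le1/\eta$. By convexity, $0\le F\le1/\eta$ on $[-\eta,\eta]$. So $F$ is $2\eta^{-2}$-Lipschitz on $[-\eta/2,\eta/2]$, which proves the claim on $[-w,w]$.

Comparing $u=w$ with $u=\eta$ in (12) gives $F(w)-F(-w)\le(2w)^q\eta^{-q-1}$. The mirror-image argument gives the same bound for $F(-w)-F(w)$. Thus the chord of $H$ over $[-w,w]$ has slope at most $\varepsilon_w$ in absolute value. Outside that interval, the convex function $H$ lies above the extension of this chord, and the claim follows. ∎

Note that $\varepsilon_w\to0$ because $q>1$. Since $\min F=0$, Claim 1 gives $F(-w)\le\varepsilon_w$. So $H(c)\ge1/2$ for small $w$.

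Let $k$ satisfy (2) at $c$. Taking $y=-w$ gives $H(c)\le\lambda(c+w)k$, and in particular $k\ge1/2$. Define
$$
s=c+w-\frac{H(c)}k\ \ge\ (1-\lambda)(c+w).
$$

**Claim 2:** $H(u)\ge k\,G_s(u+w)-\varepsilon_w$ for all $u\in[-\frac12,\frac12]$.

**Proof:** By Lemma 1, $k$ is a subgradient, so
$$
H(u)\ge H(c)+k(u-c)=k(u+w-s).
$$
Let $u_0=s/(1-\lambda)-w$, and note that $u_0\ge c>w$. For $u\le u_0$, one has $G_s(u+w)=(u+w-s)_+$, and the claim follows from this bound and Claim 1. For $u>u_0$, (12) gives
$$
H(u)\ge H(u_0)\Bigl(\frac{u+w}{u_0+w}\Bigr)^q\ge k(u_0+w-s)\Bigl(\frac{u+w}{u_0+w}\Bigr)^q=k\,G_s(u+w).\qquad∎
$$

By Claim 2, the monotonicity of $G_s$, and (6),
$$
\mathbb EH(X)\ \ge\ k(c^*-s)-\varepsilon_w\ =\ H(c)+k(c^*-c-w)-\varepsilon_w.
$$
Since $k\ge1/2$, the right side exceeds $H(c)$ once $w$ is below a threshold that does not depend on $F$. This contradicts $\mathbb EF(X)<F(c)$. Hence $c$ is attainable for all small $w$, and the upper endpoint converges to $c^*$. ∎
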